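# Necessary and Sufficient Conditions for the Existence of Algebraic State Observers Built from Linear Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algebraic observer gives the state of a system exactly, as the ratio of two signals computed from its inputs and outputs with linear filters and multipliers. The known conditions for its existence are only sufficient. We prove a converse for real-analytic systems with unconstrained inputs, some of which may be unmeasured. A function of the state has an algebraic observer made of a loop-free network of time-invariant filters *if and only if* it can be read from an immersion of the system into an observable triangular state-affine system. For filters with measured coefficients, triangularity is dropped and the immersion is projective. For fully actuated mechanical systems with measured positions, the first condition reduces locally to a geometric property of the inertia matrix, which remains necessary when the ratio is replaced by an arbitrary mapping. For the unsaturated self-sensing magnetic bearing, we obtain an algebraic observer when the resistances, mass and load are unknown constants. With hyperbolic-sine saturation and an arbitrary unknown load, we prove that the flux has no algebraic observer of the time-invariant kind.

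**Keywords:** algebraic observers | converse theorems | state-affine immersion | self-sensing magnetic bearings

## 1 Introduction

A device that operates without position or velocity sensors must recover its state from the remaining measurements, preferably without differentiating them. Bobtsov, Romero, Ortega and Pyrkin [2] proposed to do this *algebraically*, by writing the state as an explicit function of filtered inputs and outputs. Their tool is the Swapping Lemma. Zarina, Martyukhova, Bobtsov and Ortega [1] applied it to an active magnetic bearing (AMB), and left the case of unknown resistance and load open. Algebraic observers have since been designed for state-affine systems [3, 4], including systems with polynomial outputs whose overparameterized regressor is exciting [4].

These designs start from functions of the state that obey a linear equation with measured coefficients. Is this a limitation of the technique, or could a cleverer arrangement of filters handle other observable systems? In [1], a measured derivative of part of the state is called indispensable for the design, but to our knowledge no necessary condition for existence has been proved. The procedure of [5] for finding state-affine immersions is heuristic. The general existence theorems of [6, 7] treat the input as a given function of time, so their read-out mapping depends on that function.

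In this paper we answer the question for real-analytic systems with unconstrained inputs.

- We give necessary and sufficient conditions for the existence of an algebraic observer built from linear filters, multipliers and one final division. Whenever there is one, there is one given by a single Lyapunov differential equation (Proposition 1).
- For triangular polynomial systems with rational outputs, rational observability is enough (Proposition 2).
- For strongly accessible systems and time-invariant filters, a local triangular structure is necessary even if the read-out is an arbitrary mapping (Proposition 3).
- We work out these conditions for fully actuated mechanical systems and for the AMB. This gives new observers as well as impossibility results (Propositions 4 and 5).

Immersion into linear and bilinear systems is a classical subject [8, 9, 10]. The sufficiency part of Proposition 1 is a homogeneous version of the information filter, used in a similar way in [4]. The new part is necessity. We attach to each state the linear span of the filter states that can accompany it, and show that the Plücker coordinates of this subspace form an *observable* linear model. A related use of the field of definition of a subspace appears in identifiability theory [11], and algorithms that search for derivative-free input-output relations are studied in [12].

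Our results concern exact identities for noise-free data. As in [1], the denominator may vanish along poorly excited trajectories.

Section 2 formulates the problem and Section 3 states the main results. Section 4 treats the physical systems and Section 5 concludes. Auxiliary facts are collected in Appendix A and the proofs in Appendices B–F.

**Notation.** $A^*$ is the conjugate transpose and $\operatorname{adj}A$ the adjugate of $A$, and $e_i$ is the $i$-th basis vector. A matrix function is *triangular* if it is lower triangular with constant diagonal. "Analytic" means real-analytic, possibly with complex values. Complex signals are implemented through their real and imaginary parts. Open sets are nonempty.

## 2 Problem Formulation

### 2.1 Mathematical model

Consider the system
$$
\dot x=f(x,u,d),\qquad y=h(x), \tag{1}
$$
where $f$ and $h$ are analytic, and $x$ and $y$ belong to connected open sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y$. The input $u$ and the output $y$ are measured. The input $d$, which may be absent, is not. Both inputs are piecewise continuous and unconstrained.

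We write $\nu=(u,d)$, and $L_\nu$ for the Lie derivative along $f(\cdot,\nu)$ with $\nu$ constant. A *trajectory* is a solution of (1) on an interval $[0,t]$. It is a *step trajectory* if $\nu$ is piecewise constant.

### 2.2 Formulation of the algebraic observation problem

A *coefficient* is an analytic function of $(u,y)$, defined for all $u$ and all $y\in\mathcal Y$. A linear time-invariant (LTI) *network* is a finite system
$$
\dot\xi_j=\lambda_j\xi_j+\pi_j(\xi_1,\dots,\xi_{j-1};u,y),\qquad \lambda_j\in\mathbb C, \tag{2}
$$
where each $\pi_j$ is a polynomial in $\xi$ with such coefficients. Every loop-free block diagram of proper LTI filters, adders and multipliers, fed with analytic functions of $(u,y)$, takes this form once each filter is triangularized. The dynamic extension of [1] is an example.

A linear time-varying (LTV) *network* is a finite system
$$
\dot\xi=A(u,y)\xi, \tag{3}
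$$
where $A$ is any matrix of coefficients. In both cases $\xi(0)$ is a prescribed analytic function of $y(0)$, for instance a constant.

**Definition 1.** An analytic function $\chi(x)$ has an *LTI (LTV) algebraic observer* if there are an LTI (LTV) network and two polynomials $\Delta(\xi;y)$, $Z(\xi;y)$ in $\xi$, with coefficients analytic in $y$, such that
$$
\Delta(t)\,\chi(x(t))=Z(t)\qquad\text{for all }t\ge0\text{ along every trajectory}, \tag{4}
$$
and $\Delta$ is nonzero at some time on some trajectory.

Nothing is gained by letting $\Delta$ and $Z$ depend on the present input. The value of $u$ at one instant does not affect $x$, $y$ or $\xi$, so it can be frozen.

A vector has an algebraic observer if its components do. By Lemma 1 in Appendix A they then have a common denominator, which is nonzero for generic step trajectories with enough steps.

The problem is to characterize the functions that have an algebraic observer, in terms of the system alone.

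## 3 Main Results

**Definition 2.** A *linear model* of (1) on an open set $\mathcal X_0\subset\mathcal X$ consists of a nowhere vanishing analytic map $\psi:\mathcal X_0\to\mathbb C^\ell$ and matrices of coefficients $A(u,y)$, $C(y)$ such that, with $y=h(x)$,
$$
L_\nu\psi=\big[A(u,y)+\mu(x,\nu)I\big]\psi,\qquad C(y)\psi=0 \tag{5}
$$
for all $x\in\mathcal X_0$, all $\nu$, and some scalar function $\mu$.

- The model is *observable* if, along at least one trajectory in $\mathcal X_0$, the solutions of
$$
\dot w=A(u,y)w,\qquad C(y)w=0 \tag{6}
$$
form a one-dimensional space.
- It is *triangular* if $\mu=0$, $\psi_1=1$ and $A$ is triangular.
- It *represents* $\chi$ if $\chi=a(y)\psi/b(y)\psi$ on $\mathcal X_0$, for rows of coefficients $a$, $b$ with $b\psi\neq0$.

A triangular model is an immersion into a state-affine system with output injection and an implicit linear output. Its observability is the usual one for a time-varying linear system. When $\mu$ is allowed, only the direction of $\psi$ matters, so the immersion is projective.

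**Proposition 1.** *Consider the system (1) and an analytic function $\chi$ on $\mathcal X$.*

**C1** *$\chi$ has an LTI algebraic observer if and only if it is represented by an observable triangular model on some open set.*

**C2** *$\chi$ has an LTV algebraic observer if and only if it is represented by an observable linear model on some open set.*

**C3** *Given an observable model on $\mathcal X_0$ that represents $\chi$, and $\lambda>0$, define*
$$
\dot G=-\lambda G-A^*G-GA+C^*C,\qquad G(0)=0, \tag{7}
$$
$$
\Delta=b\,(\operatorname{adj}G)\,b^*,\qquad Z=a\,(\operatorname{adj}G)\,b^*. \tag{8}
$$
*Then (4) holds along all trajectories, including those that leave $\mathcal X_0$. Along a trajectory in $\mathcal X_0$, we have $\Delta(t)>0$ exactly when the solution space of (6) on $[0,t]$ is one-dimensional. If the model is triangular, then (7) is an LTI network, and its filters are stable for large $\lambda$.*

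For a triangular model, (7) gives $\frac{d}{dt}(G\psi)=-(\lambda I+A^*)G\psi+C^*C\psi$, which is a matrix form of the Swapping Lemma. In this sense the method is complete: it reconstructs everything that any LTI algebraic observer can.

For the next class of systems an observable model comes for free. The *observation field* $\mathcal K$ is the field generated over $\mathbb R$ by the functions $L_{\nu_k}\cdots L_{\nu_1}h_i$, $k\ge0$. A rational system is *rationally observable* if $\mathcal K$ contains all the $x_j$.

**Proposition 2.** *Assume that $d$ is absent, $h$ is rational, and*
$$
\dot x_j=\lambda_jx_j+\pi_j(x_1,\dots,x_{j-1},u,y),\qquad j=1,\dots,n, \tag{9}
$$
*with real $\lambda_j$ and real polynomials $\pi_j$. Then every $\chi\in\mathcal K$ without poles in $\mathcal X$ has an LTI algebraic observer. In particular, the whole state has one if the system is rationally observable.*

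Unknown constants can be included among the states. In contrast with [4, Section 4], the lifted system of monomials of $x$ need not be observable.

We can now correct the requirement of a measured derivative. Suppose that $\chi$ has an LTI algebraic observer and is nowhere locally a function of $y$. The first component of $\psi$ that is not locally a function of $y$ satisfies, locally,
$$
\dot\psi_j=\lambda_j\psi_j+(\text{a function of }u,y).
$$
One cannot always take $\lambda_j=0$. The system $\dot x_1=-x_1+u_1$, $\dot x_2=x_1u_2$, $y=x_2$ has an LTI algebraic observer by Proposition 2. However, if $\dot\theta$ is a function of $(u,y)$, then $\partial_1\theta$, $x_1\partial_1\theta$ and $x_1\partial_2\theta$ are all independent of $x_1$, which forces $\theta(x)$ to be constant. Proposition 5 will show that a measured derivative is not sufficient either, even for a quantity that the data determine.

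The formulation in [1] allows any mapping as the read-out. The triangular structure survives in this generality.

**Proposition 3.** *Assume that (1) is strongly accessible, that is, the Lie algebra generated by the fields $\partial_t+f(\cdot,\nu)$ has rank $n+1$ everywhere. Fix an LTI network and an initial state $x_0$. Let $\Omega$ be an open set of values of $(t,y,\xi)$ that is visited by some trajectory from $x_0$. Suppose that a mapping $\mathcal O$, with no regularity assumed, satisfies*
$$
x(t)=\mathcal O(t,y(t),\xi(t))\qquad\text{whenever }(t,y(t),\xi(t))\in\Omega \tag{10}
$$
*along all trajectories from $x_0$. Then on some open subset of $\mathbb R\times\mathcal X$ there are finitely many real analytic functions $\psi_j(t,x)$ such that, for all inputs,*
$$
\dot\psi_j=\sum_{i<j}A_{ji}(t,u,y)\,\psi_i,\qquad \operatorname{rank}\frac{\partial(h,\psi)}{\partial x}=n. \tag{11}
$$

## 4 Application to Physical Systems

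### 4.1 Mechanical systems

Consider a fully actuated system with measured positions,
$$
\dot q=M^{-1}(q)p,\qquad \dot p=-\nabla_qT-\nabla V(q)+u,\qquad y=q, \tag{12}
$$
where $T=\frac12p^\top M^{-1}(q)p$. The inertia matrix $M>0$ and the potential $V$ are analytic on a connected open set $\mathcal Q\subset\mathbb R^{n_q}$.

A *momentum* is a function $P=X(q)^\top p$ with $X$ real and analytic. Its derivative along the free motion is the Poisson bracket $\{P,T\}$, a quadratic form in $p$. This form vanishes exactly when $X$ is a Killing field of the metric $M$.

A *Killing chain* is a list of pointwise linearly independent momenta $P_1,\dots,P_k$ in which each $\{P_j,T\}$ is a quadratic form in $P_1,\dots,P_{j-1}$, with coefficients depending on $q$. In particular $\{P_1,T\}=0$. Chains of length $n_q$ with all brackets zero describe the partially linearizable systems of [13, 14]. Triangular forms were used as sufficient conditions for asymptotic designs in [15, 16].

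**Proposition 4.** *Consider the system (12).*

**C1** *If $\mathcal Q$ carries a Killing chain of length $n_q$, then $p$ has an LTI algebraic observer. With a pseudo-inverse in place of the division, the same network returns $p(t)$ for every $t>0$ on every trajectory.*

**C2** *If $p$ has an LTI algebraic observer, or if an LTI network merely satisfies (10) as in Proposition 3, then some open subset of $\mathcal Q$ carries a Killing chain of length $n_q$.*

**C3** *If $M(q)=\sigma(q)I$ with $\sigma$ scalar, then $p$ has an LTV algebraic observer.*

This settles the local problem for two degrees of freedom. Near a point where a Killing field is nonzero, the metric can be written as $ds^2+\rho(s)^2d\theta^2$, and $(p_\theta,p_s)$ is a Killing chain. Hence an LTI algebraic observer exists on some open set of positions if and only if a nonzero Killing field exists on some open set. An LTV algebraic observer exists near *every* position, by C3 and the existence of isothermal coordinates.

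For example, consider a unit mass on the surface $z=(\alpha q_1^2+\beta q_2^2)/2$, with $\alpha\beta\ne0$ and $\alpha\ne\beta$. The curvature is $\alpha\beta/(1+\rho)^2$, where $\rho=\alpha^2q_1^2+\beta^2q_2^2$. A Killing field must therefore preserve $\rho$ and also
$$
\tfrac14\nabla\rho^\top M^{-1}\nabla\rho=\alpha^2s+\beta^2(\rho-s)-\frac{(\alpha s+\beta(\rho-s))^2}{1+\rho},\qquad s=\alpha^2q_1^2 .
$$
The coefficient of $s^2$ is nonzero, so these two functions are generically independent and the field vanishes. This system is observable for every input, yet no LTI network returns its velocity, whatever the read-out.

### 4.2 The self-sensing magnetic bearing

Consider the AMB model of [1], with separate resistances, a load $f_e$ and a saturation term:
$$
\begin{aligned}
N\dot\phi_i&=u_i-R_iy_i, & \dot q&=\mathfrak p/m, & \dot{\mathfrak p}&=\tfrac{N}{c_1}(\phi_1^2-\phi_2^2)+f_e,
\end{aligned}
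$$
$$
y_1=\tfrac2{c_1}(c_2-q)\phi_1+\varepsilon\sinh\phi_1,\qquad
y_2=\tfrac2{c_1}(c_2+q)\phi_2+\varepsilon\sinh\phi_2. \tag{13}
$$
Here $|q|<c_2$, and the constants $N,c_1,c_2>0$ and $\varepsilon\ge0$ are known. Put $\kappa=4c_2/c_1$.

**Proposition 5.** *Consider the AMB (13).*

**C1** *Let $\varepsilon=0$, and let $R_1,R_2,m,f_e$ be unknown constants. The state and these four constants have an LTI algebraic observer.*

**C2** *Let $\varepsilon=0$, let $R_1,R_2$ be unknown constants, and let $f_e$ be an arbitrary unmeasured input. Then $\phi$, $q$, $R_1$ and $R_2$ have an LTI algebraic observer, while $\mathfrak p$ has no algebraic observer of either kind. The observer is (7), (8) for the model*
$$
\psi=\begin{bmatrix}1\\R_1\\ \phi_1\end{bmatrix}\otimes\begin{bmatrix}1\\R_2\\ \phi_2\end{bmatrix},\qquad
A=A_1\otimes I_3+I_3\otimes A_2,\qquad
C=y_1e_3^\top+y_2e_7^\top-\kappa e_9^\top, \tag{14}
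$$
*where the only nonzero row of $A_i$ is the last one, $(u_i,\,-y_i,\,0)/N$.*

**C3** *Let $\varepsilon>0$, let the resistances be known, and let $f_e$ be an arbitrary unmeasured input. Then $\phi$ has an LTV algebraic observer, but neither $\phi_1$ nor $\phi_2$ has an LTI one.*

Claims C1 and C2 provide the adaptive version proposed as future work in [1].

## 5 Conclusions and Future Work

For analytic systems with unconstrained inputs, an algebraic observer built from linear filters exists precisely when there is an observable linear model. LTI networks correspond to triangular models. The two classes of filters differ on simple physical examples.

Three questions remain open.

- We have no a priori bound on the dimension of the model, so Proposition 1 is not a decision algorithm for a general system.
- Networks with nonlinear feedback, or with non-polynomial operations between filters, are not covered.
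- For mechanical systems with three or more degrees of freedom, we have no geometric form of the LTV condition.

## References

1. O. Zarina, N. Martyukhova, A. Bobtsov and R. Ortega, "An algebraic state observer for a self-sensing active magnetic bearing system," arXiv:2606.10157.
2. A. Bobtsov, J. G. Romero, R. Ortega and A. Pyrkin, "An algebraic state observer for a class of physical systems," arXiv:2604.23142.
3. R. Ortega, A. Bobtsov, A. Pyrkin and O. Zarina, "An algebraic observer for state-affine systems," arXiv:2609.24339.
4. B. Yi, R. Ortega, O. Zarina, A. Bobtsov and A. Pyrkin, "Two new algebraic observers for non-uniformly observable state-affine systems," arXiv:2612.43248.
5. R. Ortega et al., "Immersion of general nonlinear systems into state-affine ones for the design of generalized parameter estimation-based observers: a simple algebraic procedure," arXiv:2411.10965.
6. B. Yi, L. Fang and R. Ortega, "On the solvability of parameter estimation-based observers for nonlinear systems," arXiv:2603.09076.
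7. P. Bernard and V. Andrieu, "Luenberger observers for nonautonomous nonlinear systems," *IEEE Trans. Automat. Control* 64 (2019).
8. M. Fliess and I. Kupka, "A finiteness criterion for nonlinear input-output differential systems," *SIAM J. Control Optim.* 21 (1983).
9. J. Lévine and R. Marino, "Nonlinear system immersion, observers and finite-dimensional filters," *Systems Control Lett.* 7 (1986).
10. P. Jouan, "Immersion of nonlinear systems into linear systems modulo output injection," *SIAM J. Control Optim.* 41 (2003).
11. A. Ovchinnikov, A. Pillay, G. Pogudin and T. Scanlon, "Computing all identifiable functions of parameters for ODE models," *Systems Control Lett.* 157 (2021).
12. F. Lemaire and L. Roussel, "Parameter estimation with integral elimination," hal-04576171.
13. A. Venkatraman, R. Ortega, I. Sarras and A. van der Schaft, "Speed observation and position feedback stabilization of partially linearizable mechanical systems," *IEEE Trans. Automat. Control* 55 (2010).
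14. D. E. Chang and R. G. McLenaghan, "Geometric criteria for the quasi-linearization of the equations of motion of mechanical systems," *IEEE Trans. Automat. Control* 58 (2013).
15. G. Besançon, "Global output feedback tracking control for a class of Lagrangian systems," *Automatica* 36 (2000).
16. M. Mabrouk, "Triangular form for Euler–Lagrange systems with application to the global output tracking control," *Nonlinear Dynam.* 60 (2010).
17. V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, 1997.
18. A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.
19. G. Thompson, "Killing tensors in spaces of constant curvature," *J. Math. Phys.* 27 (1986).

## Appendix A. Auxiliary Results

We use four classical facts.

**F1** (Nagano, Krener [17]). An orbit of a family of analytic vector fields is an immersed submanifold, whose tangent spaces are spanned by the Lie algebra of the family. The forward reachable set of a point lies in the closure of its interior, both taken relative to the orbit.

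**F2** (Chevalley, Kolchin [18]). Let $U$ be the group of real lower unitriangular matrices, and let $\mathfrak h$ be a subalgebra of its Lie algebra. There are a polynomial representation $\rho$ of $U$ by lower unitriangular matrices and a vector $w$ such that $\mathfrak h=\{B:d\rho(B)w=0\}$. This is Chevalley's theorem for the algebraic subgroup $\exp\mathfrak h$, which is unipotent and so fixes pointwise any line it preserves.

**F3.** A complex rational function that is constant on the fibres of a rational map $\psi$, within a Zariski open set, is a rational function of $\psi$.

**F4** [19]. A first integral of free motion in the Euclidean plane that is polynomial in the velocity is a polynomial in the velocity and the angular momentum, with constant coefficients.

**Lemma 1.** *Fix a network, and let the analytic function $F(x,\xi)$ be nonzero at the end of some trajectory. Then every open subset of $\mathcal X$ contains a step trajectory at whose end $F\ne0$. The same holds for a product of such functions.*

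*Proof.* By approximating the input, we may start from a step trajectory with $k$ steps. The final value of $F$ is an analytic function of the initial state, the $k$ input values and the $k$ nonnegative durations. Its domain is connected, because the durations can be shrunk to zero, beginning with the last. So it is nonzero on an open dense subset of this domain. The same is true for every larger $k$, and both claims follow. ∎

**Lemma 2.** *Any finite set of monomials in the state of a network is contained in a vector $\zeta$ of monomials that satisfies $\dot\zeta=A(u,y)\zeta$. For an LTI network, $A$ can be taken triangular.*

*Proof.* For (3), take all monomials up to some degree. For (2), give each $\xi_j$ a positive integer weight larger than the weighted degree of $\pi_j$. The derivative of a monomial is then a constant multiple of itself plus monomials of smaller weight. Take all monomials up to some weight, in increasing order of weight. ∎

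## Appendix B. Proof of Proposition 1

### B.1 Proof of claim C3 and of sufficiency

Let $\Phi$ be the transition matrix of $A$ along a trajectory. The solution of (7) is
$$
G(t)=\int_0^te^{-\lambda(t-s)}\,\Phi(s,t)^*C(s)^*C(s)\,\Phi(s,t)\,ds .
$$
Thus $G(t)\ge0$, and its kernel consists of the final values of the solutions of (6) on $[0,t]$.

Along a trajectory in $\mathcal X_0$, the function $e^{-\int\mu}\psi$ solves (6), so $G\psi=0$. Diagonalizing $G$ gives
$$
\operatorname{adj}G=c\,\psi\psi^*, \tag{15}
$$
with $c>0$ if the kernel is one-dimensional and $c=0$ otherwise. Hence $\Delta=c|b\psi|^2$ and $Z=c\,(a\psi)\overline{(b\psi)}=\chi\Delta$. By Lemma 1, the identity $Z=\chi\Delta$ extends to all trajectories. Observability gives a trajectory on which $\Delta>0$.

After a constant state is appended, (7) is an LTV network. If $A$ is triangular, then $G_{ij}$ is a first-order filter with the constant pole $-(\lambda+\bar A_{ii}+A_{jj})$. It is driven only by $(C^*C)_{ij}$, the entries $G_{kj}$ with $k>i$, and the entries $G_{ik}$ with $k>j$. Ordering the entries by decreasing $i+j$ gives the form (2). ∎

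### B.2 The model generated by a network

Consider any system
$$
\dot\zeta=A(u,y)\zeta,\qquad \zeta(0)=\zeta^0(y(0)). \tag{16}
$$
On vector functions of $x$, define $\Gamma_\nu v=L_\nu v-A(u,h(x))v$. Put $v_0=\zeta^0\circ h$ and
$$
E(x)=\operatorname{span}\{\Gamma_{\nu_k}\cdots\Gamma_{\nu_1}v_0(x):\ k\ge0,\ \nu_1,\dots,\nu_k\text{ arbitrary}\}.
$$
Let $r$ be the maximal dimension of $E(x)$, and assume $r\ge1$. Choose $v_1,\dots,v_r$ among these generators so that $\Psi=v_1\wedge\dots\wedge v_r$ is not identically zero. They form a basis of $E(x)$ on the open dense set $\mathcal X_1=\{\Psi\ne0\}$. Let $A^{[r]}$ denote the action of $A$ on $r$-vectors by the Leibniz rule.

**Lemma 3.** *Let $\mathcal X_0\subset\mathcal X_1$ be open.*

*(i) For $x\in\mathcal X_0$, the space $E(x)$ is the span of the final values of (16) over all step trajectories in $\mathcal X_0$ that end at $x$.*

*(ii) The map $\Psi$, the matrix $A^{[r]}$ and the operator $C(y)w=\zeta^0(y)\wedge w$ form an observable linear model on $\mathcal X_0$.*

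*(iii) If $A$ is triangular, there is a coordinate $\Psi_J\not\equiv0$ such that $\Psi/\Psi_J$, with some identically zero coordinates deleted, is an observable triangular model on every open subset of $\{\Psi_J\ne0\}$.*

*Proof.* (i) Put $\mathbf V=[v_1\cdots v_r]$. Each $\Gamma_\nu v_i$ is a generator, so $\Gamma_\nu\mathbf V=\mathbf VK(x,\nu)$ on $\mathcal X_1$ for some matrix $K$. Along trajectories in $\mathcal X_1$ this reads
$$
\dot{\mathbf V}=A\mathbf V+\mathbf VK. \tag{17}
$$
It follows that $\Phi(t,s)E(x(s))=E(x(t))$. Since $v_0\in E$, all the final values lie in $E(x)$.

Conversely, consider the trajectory ending at $x$ with successive inputs $\nu_1,\dots,\nu_k$ and small durations $\tau_1,\dots,\tau_k$. For any $v$,
$$
\frac{d}{ds}\big[\Phi(t,s)v(x(s))\big]=\Phi(t,s)\,(\Gamma_{\nu(s)}v)(x(s)).
$$
Differentiate the final value with respect to $\tau_1$ at $0$, then with respect to $\tau_2$ at $0$, and so on. The result is $(-1)^k\Gamma_{\nu_k}\cdots\Gamma_{\nu_1}v_0(x)$. So every generator lies in the span of the final values.

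(ii) By (17), $L_\nu\Psi=(A^{[r]}+\operatorname{tr}K)\Psi$. Also $v_0\wedge\Psi=0$. This proves (5).

To prove observability, fix $x\in\mathcal X_0$. Among the step trajectories in $\mathcal X_0$ that end at $x$, choose one that maximizes the dimension of
$$
S=\operatorname{span}\{\Phi(t,s)v_0(x(s)):0\le s\le t\}\subset E(x).
$$
Suppose that $S\neq E(x)$. Since $\Phi(t,0)$ maps $E(x(0))$ onto $E(x)$, part (i) gives a step trajectory in $\mathcal X_0$, ending at $x(0)$, whose final value is mapped outside $S$. Placing it before the chosen trajectory enlarges $S$, a contradiction. Hence $S=E(x)$.

Let $w$ satisfy $\dot w=A^{[r]}w$ and $v_0\wedge w=0$ along the chosen trajectory. Transporting the constraint from time $s$ to time $t$ gives $[\Phi(t,s)v_0(x(s))]\wedge w(t)=0$. Thus $v\wedge w(t)=0$ for every $v\in E(x)$. An $r$-vector with this property is a multiple of $\Psi(x)$, so the solution space is one-dimensional.

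(iii) Order the basis $r$-vectors by the sum of their indices. Then $A^{[r]}$ is triangular. Let $\Psi_J$ be the first coordinate that is not identically zero, and let $\alpha$ be the corresponding diagonal entry. Then $L_\nu\Psi_J=(\alpha+\operatorname{tr}K)\Psi_J$, so $\psi=\Psi/\Psi_J$ satisfies
$$
L_\nu\psi=(A^{[r]}-\alpha I)\psi .
$$
Deleting the coordinates before $J$ restricts (6) to an invariant subspace, and the shift by $\alpha$ only rescales its solutions. Observability is therefore preserved. ∎

### B.3 Proof of necessity in claims C1 and C2

Let (4) hold. By Lemma 2 we can write $\Delta=b_0(y)\zeta$ and $Z=a_0(y)\zeta$ for a system (16), with $A$ triangular in the LTI case. Since $\Delta\not\equiv0$, we have $r\geq1$. By Lemma 3(i), the row $\chi b_0-a_0$ annihilates $E(x)$ on $\mathcal X_1$. By Lemma 1, $b_0$ does not annihilate $E(x)$ at every point of $\mathcal X_1$.

The contractions of $\Psi(x)$ with the basis $(r-1)$-covectors span $E(x)$. Hence there is a constant matrix $B$ such that $B\Psi(x)\in E(x)$ and $b_0B\Psi\not\equiv0$. Put $a=a_0B$ and $b=b_0B$. Then $\chi=a\Psi/b\Psi$ on the open dense set $\{b\Psi\ne0\}$. Lemma 3(ii) now gives C2. Restricting further to $\{\Psi_J\ne0\}$, Lemma 3(iii) gives C1. ∎

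## Appendix C. Proof of Proposition 2

Write (9) as $\dot x=F(x,u,y)$, and write $h_i=P_i/Q_i$ with polynomials $P_i$, $Q_i$. Assign weights to new variables $w_1,\dots,w_n$ as in Lemma 2. Let $\mathcal P$ be the space of polynomials in $w$ up to a weight large enough to include all $P_i$ and $Q_i$.

The operator $-\sum_jF_j(w,u,y)\,\partial/\partial w_j$ acts on $\mathcal P$. Its matrix is triangular when the monomials are listed by decreasing weight. Take for (16) one copy of this operator for each output, with
$$
\zeta_i(0)=Q_i(w)y_i(0)-P_i(w).
$$
By the method of characteristics, the value of $\zeta_i(t)$ at $w$ is
$$
Q_i(W(0))\,y_i(0)-P_i(W(0)),\qquad\text{where }\dot W=F(W,u,y),\quad W(t)=w. \tag{18}
$$

Let $\psi$ be the model of Lemma 3(iii). It is rational in $x$. The proof of Lemma 3(i) applies unchanged to complex states in the Zariski open set $\mathcal U$ where all $Q_i$ and $\Psi_J$ are nonzero. Expression (18) vanishes at $w=x(t)$. Hence, for $x\in\mathcal U$, all elements of $E(x)$ vanish at $w=x$.

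Suppose that $x,x'\in\mathcal U$ and $\psi(x)=\psi(x')$. Then $E(x)=E(x')$, so the elements of $E(x)$ also vanish at $x'$. Take a short step trajectory ending at $x$, and let $W$ be as in (18) with $W(t)=x'$. Applying (18) to every tail $[s,t]$ of the trajectory gives $h(W(s))=y(s)$. So $W$ is a trajectory of the system that ends at $x'$ and has the same input and output.

Differentiating the initial output with respect to the durations shows that all generators of $\mathcal K$ agree at $x$ and $x'$. By F3, they are rational functions of $\psi$.

Since $\psi_1=1$, we can therefore write $\chi=H_1(\psi)/H_2(\psi)$, where $H_1$, $H_2$ are homogeneous polynomials of the same positive degree and $H_2(\psi)\not\equiv0$. The model is observable on the open set where $\Psi_J$ and $H_2(\psi)$ are nonzero. By (15), $(\operatorname{adj}G)e_1=c\psi$ along trajectories in that set. Together with Lemma 1, this shows that
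$$
\Delta=H_2\big((\operatorname{adj}G)e_1\big),\qquad Z=H_1\big((\operatorname{adj}G)e_1\big)
$$
define an LTI algebraic observer. ∎

## Appendix D. Proof of Proposition 3

Apply Lemma 2 to the monomials $\xi_j$, and let $\Lambda$ be the constant diagonal of $A$. The real and imaginary parts of $e^{-\Lambda t}\zeta$ satisfy a linear equation with a real, strictly lower triangular matrix $\tilde A(t,u,y)$. Its fundamental matrix $g$ belongs to the group $U$ of F2. Since $x_0$ is fixed, $\xi$ is a function of $(t,g)$.

Let $\mathcal M\subset\mathbb R\times\mathcal X\times U$ be the orbit through $(0,x_0,I)$ of the fields
$$
D_\nu=\big(1,\ f(x,\nu),\ \tilde A(t,u,h(x))\,g\big).
$$
By F1 and strong accessibility, the projection $\pi:\mathcal M\to\mathbb R\times\mathcal X$ is a submersion. Also by F1, some open subset of $\mathcal M$ consists of reachable points with $(t,y,\xi)\in\Omega$. On that subset, (10) shows that the map $(t,x,g)\mapsto(t,h(x),g)$ is injective. By the rank theorem it is an immersion on a smaller open subset $\mathcal M'$.

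For each strictly lower triangular $B$, the field $R_B=(0,0,gB)$ commutes with every $D_\nu$. If it is tangent to $\mathcal M$ at one point, it is therefore tangent at all points. The matrices $B$ with this property form a Lie algebra $\mathfrak h$, and
$$
\ker d\pi=\{R_B:B\in\mathfrak h\}.
$$

Take $\rho$ and $w$ from F2. The differential of $\rho(g)w$ vanishes on $\ker d\pi$. Hence, near a point of $\mathcal M'$, we have $\rho(g)w=\psi(t,x)$ for an analytic $\psi$. It satisfies $\dot\psi=d\rho(\tilde A)\psi$, and $d\rho(\tilde A)$ is strictly lower triangular. This is the first part of (11).

Let $\delta x$ be annihilated by $\partial(h,\psi)/\partial x$. Lift it to a vector $(0,\delta x,gB)$ tangent to $\mathcal M'$. Then $\rho(g)\,d\rho(B)w=0$, so $B\in\mathfrak h$. Subtracting $R_B$ shows that $(0,\delta x,0)$ is tangent to $\mathcal M'$. The differential of $(t,h(x),g)$ annihilates this vector and is injective. Thus $\delta x=0$. ∎

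## Appendix E. Proof of Proposition 4

### E.1 Proof of claims C1 and C3

Given a chain $P=(P_1,\dots,P_{n_q})$, we have
$$
\dot P_j=\{P_j,T\}+X_j^\top(u-\nabla V),\qquad \dot q=B(q)P,
$$
with $B$ invertible. Replacing $q$ by $y$ in the coefficients puts these equations in the form (2). Lemma 2 gives a vector $\psi$ of monomials, containing $1$, $P$ and $q$, that satisfies a triangular equation. Denote the corresponding entries of a vector $w$ by $w_1$, $w_P$ and $w_q$, and put $C(y)w=w_q-yw_1$.

If $w$ solves (6) on $[0,t]$, with $t>0$ and $w_1=1$, then $Bw_P=\dot w_q=\dot y=BP$. Hence the linear system
$$
G(t)w=0,\qquad w_1=1
$$
is consistent, and each of its solutions has $w_P=P(t)$. Its least-norm solution gives $P(t)$, and thus $p(t)$, on every trajectory.

To obtain (4), delete the first column of $G$. Let $r\geq1$ be the largest rank of the remaining matrix over all trajectories, and let $\delta$ be one of its $r\times r$ minors that is not identically zero. Where $\delta\ne0$, Cramer's rule solves the linear system with the other unknowns set to zero. This expresses $\delta P$ as a polynomial in $G$. Multiplying by $\delta$ gives an identity valid everywhere, with $\Delta=\delta^2$. This proves C1.

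If $M=\sigma I$, put $\tau=u-\nabla V$. Then
$$
\dot q=p/\sigma,\qquad \dot p=T\,\nabla\sigma/\sigma+\tau,\qquad \dot T=\tau^\top p/\sigma .
$$
These equations are linear in $\psi=(1,T,p,q)$, with measured coefficients. The same argument, now with a non-triangular $A$, proves C3. ∎

### E.2 Proof of claim C2

The system (12) is strongly accessible: differences of its fields give the $\partial/\partial p_i$, and one more bracket gives the position directions. An algebraic observer satisfies (10) on $\Omega=\{\Delta\neq0\}$. In either case, Proposition 3 provides functions $\psi_j(t,q,p)$ that satisfy (11) on an open set.

Suppose that a Killing chain $P'=(P_1,\dots,P_k)$, with $0\le k<n_q$, has been found on part of this set. We show how to extend it. Complete it locally with momenta $P''$ to a basis, and shrink the set to a box in the coordinates $(t,q,P',P'')$. Call a function *known* if it does not depend on $P''$.

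By the rank condition, some $\psi_j$ is not known. Let $\psi$ be the first one. By (11), $\dot\psi$ is known for every $u$. Since $\dot\psi$ is affine in $u$ and the system is fully actuated, all first derivatives of $\psi$ with respect to the momenta are known, and so is $\partial_t\psi+\{\psi,T\}$. The first of these properties gives
$$
\psi=\alpha(t,q,P')+\beta(t,q)^\top P'',\qquad \beta\not\equiv0 .
$$

Write $\dot q=B'P'+B''P''$, and decompose
$$
\{\beta^\top P'',T\}=Q_0(P')+\sum_{i\le k}P_i\,l_iP''+Q_2(P''),
$$
with quadratic forms $Q_0$, $Q_2$ and rows $l_i$ depending on $(t,q)$. The brackets $\{P_i,T\}$, $i\le k$, are known. The terms of $\partial_t\psi+\{\psi,T\}$ that are quadratic and linear in $P''$ must vanish, so
$$
Q_2=0,\qquad \partial_t\beta^\top+(\partial_q\alpha)B''+\sum_{i\le k}P_il_i=0. \tag{19}
$$

Fix $t_0$ with $\beta(t_0,\cdot)\not\equiv0$ and a value $P_0'$ in the box. Put $a_i(q)=\partial_{P_i}\alpha(t_0,q,P_0')$. Differentiating (19) with respect to $P_i$ gives $(\partial_qa_i)B''+l_i=0$ at $t_0$. Define
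$$
P_{k+1}=\sum_{i\le k}a_i(q)P_i+\beta(t_0,q)^\top P''.
$$
The mixed terms in its bracket cancel, leaving
$$
\{P_{k+1},T\}=\sum_{i\le k}\big[P_i(\partial_qa_i)B'P'+a_i\{P_i,T\}\big]+Q_0(P').
$$
This is a quadratic form in $P'$. Where $\beta(t_0,q)\ne0$, the momentum $P_{k+1}$ is independent of $P'$. Induction on $k$ completes the proof. ∎

## Appendix F. Proof of Proposition 5

Eliminating $q$ from (13) gives
$$
y_1\phi_2+y_2\phi_1=W(\phi):=\kappa\phi_1\phi_2+\varepsilon(\phi_2\sinh\phi_1+\phi_1\sinh\phi_2). \tag{20}
$$
For $\varepsilon=0$, this is the relation used in [1].

### F.1 Proof of claim C1

With the state ordered as $(R_1,R_2,1/m,f_e,\phi_1,\phi_2,\mathfrak p,q)$, the system has the form (9). The field $\mathcal K$ is closed under Lie differentiation. The coefficient of $u_1$ in $\dot y_1$ is $2(c_2-q)/(c_1N)$, so $q\in\mathcal K$. The output equations then give $\phi_i\in\mathcal K$, and the equations for $\dot\phi_i$ give $R_i\in\mathcal K$.

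Let $F=N(\phi_1^2-\phi_2^2)/c_1$. The identities
$$
1/m=q^{(3)}/\dot F,\qquad \mathfrak p=m\dot q,\qquad f_e=\dot{\mathfrak p}-F
$$
show that the remaining states belong to $\mathcal K$. Proposition 2 applies. ∎

### F.2 Proof of claim C2

By (20), the data (14) form a triangular model. It represents $\phi_i$ and $R_i$. Where $\phi_1\neq0$, it also represents $q=c_2-c_1y_1/(2\phi_1)$.

Put $\eta_i=\frac1N\int_0^ty_i\,ds$ and $g_i=y_i-\kappa\phi_i$. In $\psi$, replace $R_i$ by $R_i+\rho_i$ and $\phi_i$ by $\phi_i+\delta_i$, where $\delta_i=\theta_i-\rho_i\eta_i$ and $\theta_i$, $\rho_i$ are constants. The result $w$ solves $\dot w=Aw$. Its nine coefficients, as a polynomial in $(\theta,\rho)$, form a basis of solutions. Moreover,
$$
Cw=g_2\delta_1+g_1\delta_2-\kappa\delta_1\delta_2 .
$$
So the solution space of (6) is one-dimensional exactly when the eight functions
$$
1,\quad \eta_1,\quad \eta_2,\quad \eta_1\eta_2,\quad g_1,\quad \eta_2g_1,\quad g_2,\quad \eta_1g_2
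$$
are linearly independent on $[0,t]$.

Choose $f_e$ so that $q\equiv0$. Then $g_i=-N\dot\eta_i$. Choose $u$ and $\phi(0)$ so that $\eta_1=t+t^2$ and $\eta_2=\sin t$. The eight functions are then independent and $\phi_1\ne0$, so Proposition 1 applies.

For any linear model, comparing two values of $f_e$ in (5) shows that $\partial\psi/\partial\mathfrak p$ is a multiple of $\psi$. Thus $a(y)\psi/b(y)\psi$ does not depend on $\mathfrak p$. By Proposition 1, $\mathfrak p$ has no algebraic observer. ∎

### F.3 Proof of claim C3

**An LTV observer exists.** Let $\mathcal V$ be the span of $1$, $\phi_1$, $\phi_2$ and all translates of $W$. It is finite-dimensional and translation invariant. Since $\dot\phi$ is measured, a basis of $\mathcal V$ together with the constraint (20) is a linear model that represents $\phi$.

The solutions of $\dot w=Aw$ are the linear functionals on $\mathcal V$ of the form
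$$
w_s(g)=w_0\big(g(\cdot+\phi(s)-\phi(0))\big).
$$
Given a solution of (6), subtract a multiple of the true solution so that $w_0(1)=0$. The numbers $\theta_i=w_s(\phi_i)$ are then constant, and the constraint becomes
$$
y_1\theta_2+y_2\theta_1=w_0\big(W(\cdot+\phi-\phi(0))\big).
$$
This is one linear equation in $w_0$ for each point $(\phi,q)$, and finitely many of these equations imply all the others. The inputs $u$ and $f_e$ can steer $(\phi,q)$ through the corresponding points. For such a trajectory, the equation therefore holds for all $(\phi,q)$.

Differentiating with respect to $q$ gives $\phi_2\theta_1-\phi_1\theta_2\equiv0$, so $\theta=0$. Then $w_0$ also vanishes on all translates of $W$, and $w_0=0$. The model is observable.

**No LTI observer exists.** We proceed in three steps.

*Step 1. Let $P(\phi;y)$ be polynomial in $\phi$, with coefficients analytic in $y$. If $P(\phi;h(\phi,q))$ vanishes on an open set, then $P\equiv0$.*

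Otherwise, choose a point of that set where $\phi_1\phi_2\ne0$ and $P(\cdot\,;y)\not\equiv0$. Vary $q$ while keeping $y$ fixed. Then $\phi$ traces a real analytic arc, with $\phi_1$ nonconstant, inside an irreducible algebraic curve. By analytic continuation, (20) holds on the whole curve.

Exponentials of rational functions on a curve, whose pairwise differences are nonconstant, are linearly independent over its function field. Indeed, dividing a shortest relation by one of its terms and differentiating would show that the exponential of a nonconstant rational function is rational. This is impossible at a pole of the exponent.

So the total coefficient of $e^{\phi_1}$ in (20) must vanish. If neither $\phi_2-\phi_1$ nor $\phi_2+\phi_1$ is constant, this coefficient is $\varepsilon\phi_2/2$. If $\pm\phi_2=\phi_1+c$, then $c$ is real and the coefficient is $\pm\varepsilon[(1+e^c)\phi_1+c]/2$. Both are nonzero, a contradiction.

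*Step 2. Every triangular model on a connected open set is polynomial in $\phi$.*

The right-hand side $A(u,y)\psi$ does not depend on $f_e$, so $\partial_{\mathfrak p}\psi=0$. It is then independent of $\mathfrak p$, so $\partial_q\psi=0$.

Suppose that $\psi_1,\dots,\psi_{j-1}$ are polynomials. Comparing values of $u$ gives $\partial\psi_j/\partial\phi_i=P_i(\phi;y)$, with $P_i$ polynomial in $\phi$. Differentiating with respect to $q$ and using Step 1, we obtain
$$
(\phi_2\,\partial_{y_2}-\phi_1\,\partial_{y_1})P_i\equiv0.
$$
Apply F4 with position $y$ and velocity $(-\phi_1,\phi_2)$. It shows that $P_i=S_i(\phi,\ y_1\phi_2+y_2\phi_1)$ for a polynomial $S_i$. By (20), $\partial\psi_j/\partial\phi_i=S_i(\phi,W(\phi))$.

Let $\mathcal R=\mathbb C[\phi_1,\phi_2,\sinh\phi_1,\sinh\phi_2]$. Equality of the mixed partial derivatives of $\psi_j$ yields
$$
(\partial_WS_1)\,\phi_1\cosh\phi_2-(\partial_WS_2)\,\phi_2\cosh\phi_1\in\mathcal R .
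$$
The functions $\phi_1,\phi_2,e^{\phi_1},e^{\phi_2}$ are algebraically independent. Each substitution $e^{\phi_i}\mapsto-e^{-\phi_i}$ fixes $\mathcal R$ and changes the sign of $\cosh\phi_i$. Therefore $\partial_WS_i(\phi,W(\phi))=0$ for $i=1,2$. Since $W$ is transcendental over $\mathbb C(\phi)$, the $S_i$ do not depend on $W$. Hence $\psi_j$ is a polynomial.

*Step 3. Conclusion.*

Suppose that an observable triangular model represents $\phi_i$. Restrict it to the connected component that contains the trajectory in the definition of observability. By Steps 1 and 2, the identities
$$
\frac1N\sum_{k=1}^2(u_k-R_ky_k)\frac{\partial\psi}{\partial\phi_k}=A(u,y)\psi,\qquad C(y)\psi=0
$$
hold for *independent* values of $\phi$ and $y$. Hence $\psi(\phi(t)+\theta)$ solves (6) for every constant $\theta$. Observability and $\psi_1=1$ force $\psi$ to be constant.

Then $\phi_i\,b(y)\psi-a(y)\psi=0$ is a nontrivial relation, which contradicts Step 1. By claim C1 of Proposition 1, $\phi_i$ has no LTI algebraic observer. ∎
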